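# Regular Languages of Analog Hopfield Neuromata

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite recurrent networks of saturated-linear neurons with symmetric weights are studied as language acceptors. Such a network works in fully parallel mode with exact arithmetic, reads one letter per step, and may then compute under a constant input for as long as it needs. Without symmetry, networks with real weights accept every language. Here the regular languages that survive the symmetry constraint are determined exactly. They are the Boolean combinations of the Hopfield languages of Šíma and Wiedermann and of the languages obtained from them by one level of modular counting. An equivalent pumping property, the modular Hopfield condition, is formulated and shown to be decidable. For regular languages, it is necessary even with real weights, unlimited time, and no obligation to halt on rejected words. It is sufficient already with rational weights and a delay of $\varepsilon|w|+O(1)$ steps after the input $w$, for any $\varepsilon>0$. A regular language accepted with sublinear delay is a Hopfield language. For example, such a network can test a binary numeral for divisibility by 3, but none can test divisibility by 5 or by any larger odd number.

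## 1 Introduction

Hopfield networks [2] compute by descending an energy function, which exists because their weights are symmetric. A basic question about them is how much computational power this symmetry costs.

For a single finite network of binary neurons, the question was answered by Šíma and Wiedermann [11]. Their acceptors, the neuromata, recognize the regular languages. The symmetric ones recognize those satisfying the *Hopfield condition*: once a two-letter word has been repeated often enough, further repetitions do not affect membership.

For analog neurons much more is at stake. Finite asymmetric networks of saturated-linear neurons simulate Turing machines with rational weights [9] and accept all languages with real weights [8]. Symmetric networks are known to be powerful if their size may grow with the input [6], or if they are driven by an external clock [10]. These results do not say what one symmetric analog network can recognize on its own. Neither do the convergence theorems [3, 5], since a convergent trajectory may keep information at an ever smaller scale.

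In fact, the Hopfield condition fails for analog networks. While reading $0^m$, a neuron can decay to the value $4^{-m}$. Afterwards this value can be multiplied by $4^3$ at every step, and its first large value reveals $m$ modulo 3. We will prove that, for regular languages, this trick accounts for everything that analog states, real weights and unlimited time can add. Thus $(000)^\star$ is accepted by an analog Hopfield network, whereas $(000+1)^\star$ is not.

In section 2 we define the model and state the characterization. Section 3 supplies a tool: under a periodic input, the network changes its linear regime only boundedly often. Finiteness of switching was proved for certain continuous-time networks under a margin assumption in [1], and non-oscillation of continuous gradient trajectories is treated in [14, 15]. We need a discrete-time bound that is uniform in the initial state, and we prove it in full. The idea of following the direction of approach to a limit is familiar from the gradient conjecture [4].

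Section 4 contains the main argument. On words made of many periodic blocks of rapidly decreasing lengths, the network can extract only a bounded number of linear forms in these lengths, each modulo 1. The last step of the proof adapts the certificate argument for parity decision trees [13].

In section 5 we express the resulting condition by counting products, an operation from algebraic language theory [12]. In section 6 we construct the networks, using the weight scaling technique of [7, 11]. Section 7 shows that a linear delay is unavoidable beyond the Hopfield languages. Finally, section 8 deals with decidability, examples and closure properties.

## 2 Analog Neuromata

Let $\Sigma$ be a finite alphabet and let $\#\notin\Sigma$. The function $\sigma(z)=\min(1,\max(0,z))$ is applied to vectors coordinatewise. Signs take three values.

**Definition 1** *An* analog neuromaton *$N$ consists of a real $n\times n$ matrix $W$, vectors $b_a\in\mathbb R^n$ for $a\in\Sigma\cup\{\#\}$, an initial state $s_0\in[0,1]^n$, and disjoint sets of states $Acc$ and $Rej$. Membership in these sets is determined by the signs of finitely many affine functions, the* output tests*. On the input $w=a_1\cdots a_l$ we put $a_t=\#$ for $t>l$ and*
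$$s_t=\sigma(Ws_{t-1}+b_{a_t}).$$
*If $j\ge0$ is least with $s_{l+j}\in Acc\cup Rej$, then $N$* halts with delay *$j$, and it* accepts *$w$ if $s_{l+j}\in Acc$. The set of accepted words is $L(N)$. We call $N$ an* analog Hopfield neuromaton *if $W$ is symmetric.*

For $\Sigma=\{0,1\}$, the three vectors $b_a$ amount to the data and validation lines of [8, 9]. The halting rule covers the reading of output neurons against arbitrary thresholds.

**Definition 2** *A* frame *with $k\ge0$* blocks *is a family of words*
$$w(m)=v_0x_1^{m_1}v_1\cdots x_k^{m_k}v_k,\qquad m\in\mathbb N^k,$$
*where $v_i\in\Sigma^\star$ and $x_i\in\Sigma^2$ are fixed. A language $L$ satisfies the* Hopfield condition *[11] if, for every frame with one block, the membership of $w(m)$ in $L$ is the same for all large $m$. A regular language with this property is a* Hopfield language*.*

*The language $L$ satisfies the* modular Hopfield condition *if there is a constant $\Delta$ with the following property. For every $k$ and every frame with $k$ blocks, there is a subgroup $H\le\mathbb Z^k$ of index at most $\Delta$ such that, when all $m_i$ are large, the membership of $w(m)$ in $L$ depends only on the coset $m+H$.*

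For a regular language $L$, let $\eta:\Sigma^\star\to M$ be its syntactic morphism. Choose $p\ge2$ so that $\eta(x)^p$ is idempotent for all $x\in\Sigma^2$. The Hopfield condition then says that $\eta(x)^{p+1}=\eta(x)^p$, and so it is the case $\Delta=1$.

When all $m_i\ge p$, the element $\eta(w(m))$ depends only on $m$ modulo $p$. Every frame thus defines a *membership function* $\mathbb Z_p^k\to\{0,1\}$. A *period* of a function $F$ on an abelian group is an element $h$ with $F(g+h)=F(g)$ for all $g$. The modular Hopfield condition says that the period groups of the membership functions have bounded index.

**Definition 3** *Let $L_1,L_2$ be Hopfield languages, $a\in\Sigma$, and $0\le r<q$. The corresponding* counting language *consists of the words $w$ for which the number of factorizations $w=uav$ with $u\in L_1$, $v\in L_2$ is congruent to $r$ modulo $q$.*

**Theorem 1** *For a regular language $L$ the following are equivalent.*

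(i) *$L=L(N)$ for an analog Hopfield neuromaton $N$.*

(ii) *$L$ satisfies the modular Hopfield condition.*

(iii) *$L$ is a Boolean combination of Hopfield languages and counting languages.*

(iv) *For every $\varepsilon>0$, $L=L(N)$ for an analog Hopfield neuromaton with rational parameters which halts on every word $w$ with delay at most $\varepsilon|w|+O(1)$.*

Obviously (iv) implies (i). The other implications are Theorems 2, 3 and 4.

## 3 Periodic Inputs

In this section we show that, under an input of period two, the computation of a symmetric network splits into boundedly many linear pieces.

A *branch* is a map $\Phi(x)=D(Wx+b)+c$, where $D$ is a diagonal 0–1 matrix and $Dc=0$. Every step of a network applies one of finitely many branches: $D$ selects the unsaturated neurons, and $c$ lists the saturated values.

**Lemma 1** *Let $W$ be symmetric, let $\Phi,\Phi'$ be branches, and put $\Psi=\Phi'\circ\Phi$. On the image of $\Phi'$ we have $\Psi(x)=Ax+a$ with $A$ symmetric and positive semidefinite. For all $x$ and all $j\ge2$,*
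$$\Psi^j(x)=j\delta+\sum_{\mu\in\Lambda}\mu^jT_\mu(x),$$
*where $\Lambda$ consists of 1 and the positive eigenvalues of $A$, and the maps $T_\mu$ are affine. If the* drift *$\delta$ is nonzero, the iterates stay in $[0,1]^n$ for a number of steps bounded independently of $x$.*

**Proof:** Points in the image of $\Phi'$ satisfy $x=D'x+c'$. We may therefore take $A=D'WDWD'=(DWD')^T(DWD')$. Now iterate from $\Psi(x)$ in an orthonormal eigenbasis of $A$. The drift is the component of $a$ in $\ker(A-I)$, and the corresponding component of the iterate grows by $\delta$ at every step. □

For an induction we need a slightly wider class of dynamics. A *system* consists of a symmetric matrix $W$, vectors $b_t$, and boxes $B_t$, where $b_t$ and $B_t$ depend only on the parity of $t$. A box is a product of nonempty closed intervals, which may be unbounded or single points. Let $\Pi_t$ be the nearest point projection onto $B_t$. A *trajectory* is a finite sequence satisfying
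$$x_t=\Pi_t\xi_t,\qquad \xi_{t+1}=Wx_t+b_{t+1}.$$

A *kink* is given by a parity, a coordinate $i$, and a finite endpoint $\theta$ of the $i$th interval of the box of that parity, provided this interval is not a point. The kink is *crossed* at a time $t$ of its parity if $\xi_t(i)-\theta$ and $\xi_{t-2}(i)-\theta$ have different signs. Such a time is a *switch*.

**Lemma 2** *For every system and every $R$, the trajectories with all $|x_t|\le R$ have a bounded number of switches.*

**Proof:** We use induction on the number of kinks. Without kinks there is nothing to prove.

Suppose that some kink is not crossed at any time in $[u,v]$. Then the part of the trajectory on $[u-2,v]$ is a trajectory, with the same switches, of a system with fewer kinks. Indeed, if $\xi_t(i)$ stays strictly on the side of $\theta$ where the interval lies, we move the endpoint $\theta$ to infinity. Otherwise we replace the interval by $\{\theta\}$. Only finitely many systems arise, so $[u,v]$ contains at most $K'$ switches for a constant $K'$.

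Cut the time axis greedily into *rounds*, each ending as soon as every kink has been crossed in it, and a remainder. Each part contains at most $K'+1$ switches, so it suffices to bound the number of rounds. We ignore the first five rounds and call $[u-3,v]$ the *span* of the round $[u,v]$. A pair of times $t,t+2$ lies in at most two spans.

If $t+2$ is not a switch, then $x_t$ and $x_{t+2}$ are produced by the same branch, and Lemma 1 gives $x_{t+2}=Ax_t+a$. Hence the times of either parity in a span fall into boundedly many *segments*, each obeying one such recurrence. The pairs $(A,a)$ come from a finite set.

A *center* is a trajectory of period two which has $\xi_t(i)=\theta$ at every kink. We distinguish two cases.

*1. There is no center.* The energy (cf. [3, 5])
$$E_t=\tfrac12|x_t|^2+\tfrac12|x_{t+1}|^2-\langle x_t,Wx_{t+1}\rangle-\langle b_t,x_t\rangle-\langle b_{t+1},x_{t+1}\rangle$$
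is bounded in terms of $R$. By symmetry and the projection property,
$$E_t-E_{t+1}=\tfrac12|x_t-\xi_{t+2}|^2-\tfrac12|x_{t+2}-\xi_{t+2}|^2\ge\tfrac12|x_{t+2}-x_t|^2.$$
Let $\epsilon$ be the maximum of $|x_{t+2}-x_t|$ in a span. It is enough to bound $\epsilon$ away from zero, uniformly over trajectories and rounds.

Within a segment, $x_{t+2}-x_t=(A-I)x_t+a$. So the component of $x_t$ in an eigenspace with eigenvalue other than 1 varies by $O(\epsilon)$. The remaining component moves by the drift, which must vanish when $\epsilon$ is small, as there are finitely many drifts. Thus $x_t$ varies by $O(\epsilon)$ over the times of either parity in the span.

If there were rounds with $\epsilon\to0$, a subsequence would converge to a trajectory of period two. Since every kink is crossed in every round, the limit would be a center. This is a contradiction.

*2. There is a center.* Subtract it. Then $b_t=0$, and every interval is $\{0\}$, $\mathbb R$, or a half-line with endpoint 0.

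We first remove a part of the motion that does not affect the kinks. Let $P_t$ be the orthogonal projection onto the linear span of $B_t$. Let $V_t$ consist of the vectors supported on the coordinates whose interval is $\mathbb R$. Call $z\in V_t$ *free* if there are $z'\in V_{t+1}$ and $\rho>0$ with
$$P_{t+1}Wz=\rho z',\qquad P_tWz'=\rho z.$$
The free vectors span a subspace $U_t\subseteq V_t$, and $P_{t+1}WU_t\subseteq U_{t+1}$.

Write $x_t=z_t+y_t$ with $z_t\in U_t$ and $y_t\perp U_t$. Then $y_t\in B_t$. The vector $Wy_t$ agrees with $\xi_{t+1}$ on the half-line coordinates, and $x_{t+1}=P_{t+1}Wz_t+\Pi_{t+1}Wy_t$. For $z\in U_{t+1}$,
$$\langle z,\Pi_{t+1}Wy_t\rangle=\langle z,Wy_t\rangle=\langle P_tWz,y_t\rangle=0.$$
Consequently $y_{t+1}=\Pi_{t+1}Wy_t$, and $y$ follows the same branches as $x$.

Each box $B$ is now a cone, so $\langle\xi,\Pi\xi\rangle=|\Pi\xi|^2$ and $\langle z,\xi\rangle\le\langle z,\Pi\xi\rangle$ for $z\in B$. Therefore
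$$|y_{t+1}|^2=\langle y_t,Wy_{t+1}\rangle\le\langle y_t,y_{t+2}\rangle.\tag{1}$$
If some $y_t$ vanishes, then by (1) all but possibly the first do, and there are at most two switches. Otherwise put $e_t=y_t/|y_t|$ and $r_t=|y_{t+1}|/|y_t|\le\|W\|$. By (1), $r_t\le r_{t+1}\langle e_t,e_{t+2}\rangle$, whence
$$\ln r_{t+1}-\ln r_t\ge\tfrac12|e_{t+2}-e_t|^2.\tag{2}$$

Except at the first time, $r_t$ is at least a constant $c>0$. If not, take instances of one parity with $r_t\to0$ and $e_t\to e$. Then $\Pi_{t+1}We=0$. Eventually the support of $e$ lies in that of $e_t$, where $r_{t-1}e_t$ agrees with $We_{t-1}$. This gives the contradiction
$$0<r_{t-1}\langle e_t,e\rangle=\langle e_{t-1},We\rangle\le\langle e_{t-1},\Pi_{t+1}We\rangle=0.$$

By (2), it remains to bound away from zero the maximum $\epsilon$ of $|e_{t+2}-e_t|$ in a span. Within a segment, $Ae_t=r_tr_{t+1}e_{t+2}$, so $e_t$ is within $O(\epsilon)$ of an eigenspace of $A$. For small $\epsilon$ this eigenspace is the same throughout the segment, and its eigenvalue is positive. The projection of $y_t$ onto it keeps its direction. Hence $e_t$ varies by $O(\epsilon)$ over the times of either parity in the span.

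Rounds with $\epsilon\to0$ would thus give unit vectors $e\perp U_0$ and $e'$ with $\Pi_1We=\rho e'$ and $\Pi_0We'=\rho'e$. Here $\rho=\langle We,e'\rangle=\rho'\ge c$. Since every kink is crossed, $We$ and $We'$ vanish on the respective half-line coordinates. So $e$ is free, contrary to $e\perp U_0$. □

Now let $N$ be an analog Hopfield neuromaton. Its *tests* are the output tests and the functions $(Ws+b_a)(i)$ and $(Ws+b_a)(i)-1$, for all $a$ and $i$. The *type* $\pi(s)$ of $s\in\mathbb R^n$ lists their signs. The type of a state determines whether it lies in $Acc$ or $Rej$, and which branch each letter applies to it.

**Lemma 3** *There is a constant $K$ such that, from any state and under any input $xxx\cdots$ with $x\in(\Sigma\cup\{\#\})^2$, we have $\pi(s_t)\ne\pi(s_{t-2})$ for at most $K$ times $t$.*

**Proof:** By Lemma 2, time splits into boundedly many intervals in which two branches alternate. Follow one test along the times of one parity in such an interval. By Lemma 1, its values, apart from the first two, have the form $\alpha j+\sum_{\mu\in\Lambda}\beta_\mu\mu^j$. By Rolle's theorem, such a function vanishes identically or has at most $n+2$ real zeros. □

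## 4 The Modular Hopfield Condition Is Necessary

Fix an analog Hopfield neuromaton $N$. The idea is to make each block of a frame much shorter than the preceding one. The network then has no time to examine the length of a block while the input lasts. Afterwards it has only $K$ changes of regime left, and each of them extracts a bounded number of linear forms in the block lengths.

A vector $m\in\mathbb Z^k$ is *$C$-steep* if $m_k\ge C$ and $m_i\ge Cm_{i+1}$ for $i<k$. A statement holds *for steep $m$* if, for some $C$, it holds for all $C$-steep $m$. As $C\to\infty$, a nonzero real linear form $\ell$ tends uniformly to $+\infty$ or to $-\infty$ on the $C$-steep vectors, according to the sign of its first nonzero coefficient. This orders the linear forms.

An *exponential sum* is a finite sum $\sum_\ell c_\ell\exp\ell(m)$ with scalar or vector coefficients. A scalar one has constant sign for steep $m$. Hence, if a state is an exponential sum for steep $m$, then its type is constant for steep $m$, and the state after one more letter is again an exponential sum. The next lemma extends this from a letter to a block.

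**Lemma 4** *Let a state $S(m)$, $m\in\mathbb Z^k$, $k\ge0$, be an exponential sum for steep $m$. Run $N$ from $S(m)$ on $xxx\cdots$, where $x\in(\Sigma\cup\{\#\})^2$. There are types $\pi_0,\pi_1,\ldots$ and an exponential sum $S'$ such that, for steep $(m,j)\in\mathbb Z^{k+1}$, the state at each time $t\le2j$ has type $\pi_t$, and the state at time $2j$ is $S'(m,j)$.*

**Proof:** For every fixed $t$, the state $s_t(m)$ is an exponential sum of a constant type $\pi_t$ for steep $m$. Every finite initial part of $(\pi_t)$ occurs in an actual computation. By Lemma 3, the sequence therefore has period two from some time $2j_0$ on. Let $\Phi,\Phi'$ be the branches then applied, and let $\Psi=\Phi'\circ\Phi$. Its drift is zero, since it has arbitrarily long orbits in the cube.

For $i\ge j_0+2$, Lemma 1 shows that $S'(m,i)=\Psi^{i-j_0}(s_{2j_0}(m))$ and $\Phi(S'(m,i))$ are exponential sums in $(m,i)$. Their types are constant for $C_1$-steep $(m,i)$, with some integer $C_1\ge j_0+2$. Taking $i=C_1$ and $m$ steep enough shows that these types are $\pi_{2j_0}$ and $\pi_{2j_0+1}$.

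Choose $C\ge C_1$ so large that the description of $s_t(m)$ is valid for all $t\le2C_1$ and all $C$-steep $m$. If $(m,j)$ is $C$-steep, then $(m,i)$ is $C_1$-steep for $C_1\le i\le j$. By induction on time, the network applies $\Phi$ and $\Phi'$ alternately from time $2j_0$ to time $2j$. □

By induction on the number of blocks, the state after reading $w(m)$ is, for every frame, an exponential sum for steep $m$.

The subsequent computation may last longer than all the blocks, and to follow it we must keep track of fractional parts. Fix $p\ge2$ and $\bar m\in\mathbb Z^k$.

**Definition 4** *Let $\Theta:\mathbb R^k\to\mathbb R^d$ be linear and let $U\subset\mathbb R^d$ be an open box with sides shorter than 1. A vector $m\in\mathbb Z^k$ is a* member *of $(\Theta,U)$ if $\Theta m$ is congruent modulo $\mathbb Z^d$ to a point $\varphi(m)\in U$. The pair is a* cell *of dimension $d$ if some member is congruent to $\bar m$ modulo $p$. A scalar or vector function is* tame *on the cell if, for steep members, it equals a finite sum*
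$$\sum_\ell c_\ell(\varphi(m))\exp\ell(m)$$
*with distinct linear forms $\ell$ and functions $c_\ell$ continuous on $U$.*

We *refine* a cell by shrinking $U$ so that a cell remains, or by adding a row $\lambda$ to $\Theta$. In the latter case we take a member $m^*\equiv\bar m \pmod p$ and multiply $U$ by a short interval around $\lambda(m^*)$. Members of a refinement are members of the original cell, and tame functions stay tame.

**Lemma 5** *Consider a cell of dimension $d$.*

(i) *There is a group $H$ with $p\mathbb Z^k\le H\le\mathbb Z^k$, of index at most $p^d$, such that for every $h\in H$ the cell has arbitrarily steep members congruent to $\bar m+h$ modulo $p$.*

(ii) *Given a tame scalar function, $U$ can be shrunk so that, for steep members, the function is either identically zero or equal to $\pm\exp(\ell(m)+O(1))$ with a fixed sign and a fixed form $\ell$.*

**Proof:** Let $\Gamma$ and $\Gamma_0$ be the closures of $\Theta\mathbb Z^k+\mathbb Z^d$ and of $p\Theta\mathbb Z^k+\mathbb Z^d$. A closed subgroup of $\mathbb R^d$ is isomorphic to $\mathbb R^a\times\mathbb Z^b$ with $b\le d$. Since $p\Gamma\subseteq\Gamma_0$, the index of $\Gamma_0$ in $\Gamma$ is at most $p^d$. Being closed and of finite index, $\Gamma_0$ is open in $\Gamma$. The coset $\Gamma_1=\Theta\bar m+\Gamma_0$ meets $U$.

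(i) Put $H=\{h\in\mathbb Z^k\mid\Theta h\in\Gamma_0\}$. For $h\in H$, the set $\Theta(\bar m+h+p\mathbb Z^k)+\mathbb Z^d$ is dense in $\Gamma_1$, so the required residue class contains a member. By Dirichlet's approximation theorem, each column of $\Theta$ comes arbitrarily close to $\mathbb Z^d$ when multiplied by suitable, arbitrarily large multiples of $p$. Adding such multiples to the coordinates $k,k-1,\ldots,1$ in turn makes the member as steep as we wish.

(ii) By the same density, every open sub-box meeting $\Gamma_1$ defines a cell. First shrink $U$ so that $U\cap\Gamma\subseteq\Gamma_1$. Then treat the coefficients $c_\ell$ one by one. A coefficient that vanishes on $U\cap\Gamma$ can be dropped. Any other is bounded, of constant sign, and bounded away from zero on a smaller box around a point of $U\cap\Gamma$. If any terms remain, the one with the largest form dominates. □

Thus a tame state acquires a constant type after shrinking, and its successor is tame. Any fixed number of steps can be followed in this way without raising the dimension.

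We divide the computation after the end of the input into *phases*. A phase beginning at time $t$ lasts until the least $t'\ge t+2$ with $\pi(s_{t'})\ne\pi(s_{t'-2})$, when the next phase begins. If there is no such $t'$, the phase is infinite. A phase only repeats its first two types. By Lemma 3 there are at most $K+1$ phases.

**Lemma 6** *There is a constant $d_0$, depending only on $N$, with the following property. Let a phase begin in a state $s(m)$ which is tame on a cell of dimension $d$. Then there is a refinement of dimension at most $d+d_0$ on whose steep members the first two types of the phase are constant. Moreover, either the phase is infinite for all steep members, or it is finite for all of them and the next phase begins in a tame state.*

**Proof:** Shrink the cell so that the first two types are constant. Let $\Phi,\Phi'$ be the corresponding branches and put $\Psi=\Phi'\circ\Phi$. If the drift is nonzero, the phase has bounded length and we follow it step by step.

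Assume that the drift is zero. Consider the *formal states* $\Psi^j(s(m))$ and $\Phi\Psi^j(s(m))$, $j\ge0$. They coincide with the actual states up to and including the first one whose type breaks the period. By Lemma 1, any test of either formal state has, for $j\ge2$, the value
$$f(m,j)=\sum_{\mu\in\Lambda}f_\mu(m)\mu^j$$
with tame $f_\mu$. Using Lemma 5(ii), we discard the vanishing terms and arrange that the others satisfy $f_\mu(m)=\pm\exp(\ell_\mu(m)+O(1))$. For two remaining terms,
$$\ln\left|\frac{f_\mu(m)\mu^j}{f_{\mu'}(m)\mu'^j}\right|=(\ln\mu'-\ln\mu)(\lambda(m)-j)+O(1),\qquad\lambda=\frac{\ell_\mu-\ell_{\mu'}}{\ln\mu'-\ln\mu}.\tag{3}$$
Over all tests and all pairs of terms there are at most $d_0=2T(n+1)^2$ forms $\lambda$, where $T$ is the number of tests. Note that this number does not depend on $k$.

Let $\lambda_1<\cdots<\lambda_r$ be the positive forms among them, and add these as rows to $\Theta$. Then
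$$\nu_i(m)=\lambda_i(m)-\varphi_{d+i}(m)$$
is an integer within a bounded distance of $\lambda_i(m)$. Put $\nu_0=0$ and $\nu_{r+1}=\infty$. For steep members, these numbers are increasing and as far apart as we wish.

By (3), there is a constant $J\ge2$ such that, in each *gap*
$$\nu_i+J\le j\le\nu_{i+1}-J,\qquad 0\le i\le r,$$
one term of each nonzero $f$ exceeds all the others together in absolute value. The dominant term depends only on $f$ and $i$. Hence the types of the two formal states are constant throughout a gap, independently of $m$.

Every other $j\ge0$ lies in a *window*: $j=\nu_i+u$, where $|u|\le J$, and $u\ge0$ if $i=0$. For fixed $i$ and $u$, the formal states are tame. This is clear for $i=0$, and for $i\ge1$ it follows from
$$\mu^j=\mu^{\,u-\varphi_{d+i}(m)}\exp(\lambda_i(m)\ln\mu).$$
Shrink the cell so that these finitely many tame states have constant types.

The sequence of pairs of formal types is now the same for all steep members, except for the numbers of repetitions in the gaps. The left end of each gap belongs to a window. So the period is either never broken, or it is first broken in a window, at the same $i$, $u$ and parity for all steep members. In the latter case, the corresponding tame state begins the next phase. □

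It remains to pass from individual cosets to a single subgroup.

**Lemma 7** *Let $F:G\to\{0,1\}$, where $G$ is a finite abelian group. Suppose that $F^{-1}(0)$ is a union of cosets of subgroups of index at most $\alpha$, and $F^{-1}(1)$ is a union of cosets of subgroups of index at most $\beta$. Then the index of the period group of $F$ is bounded by a function $\Delta(\alpha,\beta)$.*

**Proof:** We proceed by induction, halving $\alpha$. If $F$ is constant, in particular if $\alpha<1$, the index is 1. Otherwise choose $H$ of index at most $\beta$ with a coset inside $F^{-1}(1)$. Let $H'$ have index at most $\alpha$ and a coset inside $F^{-1}(0)$. The two cosets are disjoint, so $H+H'\ne G$, and
$$[H:H\cap H']=[H+H':H']\le\alpha/2.$$
Thus, for each coset $g+H$, the function $h\mapsto F(g+h)$ on $H$ satisfies the hypothesis with $\alpha/2$ and $\beta$. The common periods of these at most $\beta$ functions are periods of $F$. They form a subgroup of index at most $\beta\,\Delta(\alpha/2,\beta)^\beta$. □

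**Theorem 2** *If $N$ is an analog Hopfield neuromaton and $L(N)$ is regular, then $L(N)$ satisfies the modular Hopfield condition.*

**Proof:** Take $p$ as in section 2, a frame with membership function $F$, and any $\bar m$. By Lemma 4, the state after $w(m)$ is tame on the cell of dimension zero. Apply Lemma 6 until an infinite phase is reached. Every cell has arbitrarily steep members, so by Lemma 3 this takes at most $K+1$ applications.

All steep members of the resulting cell pass through the same types, in the same order of first appearance. Hence all of them are accepted, or none is. By Lemma 5(i), $F$ is constant on a coset through $\bar m$ of index at most $p^{d_0(K+1)}$. This bound depends neither on $\bar m$ nor on the frame, and Lemma 7 completes the proof. □

The proof works for any bounded box in place of $[0,1]^n$. It therefore covers every bounded, continuous, nondecreasing activation with finitely many linear pieces. Such a function is a constant plus $\sum_l\alpha_l\Pi_{J_l}$, where $\alpha_l>0$ and $\Pi_{J_l}$ projects onto a bounded interval $J_l$. Replace a neuron with excitation $\xi$ by neurons with states $\sqrt{\alpha_l}\,\Pi_{J_l}\xi$. Each of them projects its excitation $\sqrt{\alpha_l}\,\xi$ onto $\sqrt{\alpha_l}J_l$, and the new weights $\sqrt{\alpha_l\alpha_{l'}}\,W_{ij}$ are symmetric.

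## 5 Counting Automata

In this section we turn the modular Hopfield condition into a machine. It has a finite control that settles under periodic input, and a register that keeps counting.

A *control* is a finite deterministic automaton, possibly partial, whose states record the last two letters read. A dummy letter is used at the start. An edge is *idle* if its letter equals the letter read two steps earlier. There is at most one edge from a state to any given state, and at most one idle edge leaves each state. Every cycle of length one or two consists of idle edges.

**Definition 5** *A* counting automaton *modulo $p$ is a complete control over $\Sigma$ with the following data. Each state $q$ has a finite abelian group $G_q$ of exponent dividing $p$, with a subset of accepting elements. The initial group is trivial. Each edge $q\to q'$ has a homomorphism $h:G_q\to G_{q'}$ and an* increment *$\gamma\in G_{q'}$, and updates a register by $g\mapsto h(g)+\gamma$. Every idle cycle is required to have length two, with equal groups and identity homomorphisms. A word is accepted if the final register value is accepting.*

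**Lemma 8** *Every regular language satisfying the modular Hopfield condition is accepted by a counting automaton.*

**Proof:** For a frame, consider the function $m\mapsto\eta(w(m))$ on $\mathbb Z_p^k$. Dividing by its period group gives a function $F:G\to M$, the *table* of the frame. At most $|M|^2$ contexts suffice to distinguish the elements of $M$, and a frame placed in a context is a frame. Hence $|G|\le\Delta^{|M|^2}$, and there are finitely many tables up to isomorphism. Fix a representative of each, together with a frame that has it.

Old periods remain periods when a frame is extended. Appending a word $v$ therefore leads to a table $F':G'\to M$ and a homomorphism $h$ with
$$F'(h(g))=F(g)\eta(v).$$
Appending a block $x$ leads to a table $F'$, a homomorphism $h$, and the image $\gamma$ of the new unit vector, with
$$F'(h(g)+j\gamma)=F(g)\eta(x)^{p+j}\qquad(j\ge0).$$

The control divides its input into consecutive pairs of letters. It stores a table, the last two letters, and the unpaired letter, if any. It also stores either a *pending word* $x^j$ with $x\in\Sigma^2$ and $0\le j<p$, or a *marker* $(x,\gamma)$, in which case the pending word is taken to be empty. It starts with the table of the empty word and an empty pending word. On completing a pair $y$, it acts as follows.

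1. If the marker is $(y,\gamma)$, it adds $\gamma$ to the register.
2. If there is no marker and $y^j$ is pending with $j<p-1$, then $y^{j+1}$ becomes pending.
3. If $y^{p-1}$ is pending, it appends the block $y$ to the table, applies $h$, and sets the marker $(y,\gamma)$.
4. Otherwise it appends the pending word to the table, applies $h$, removes any marker, and makes $y$ pending.

At all times, the image in $M$ of the input read equals $F(g)\eta(v)$, where $v$ is the pending word followed by the unpaired letter. This determines the accepting elements. Under an input of period two, the control reaches a marker and then alternates between two states, using identity homomorphisms. So the idle cycles are as required. □

A *character* of $G_q$ will mean a homomorphism $\chi:G_q\to\mathbb Z_p$, with values written as $0,\ldots,p-1$. Characters separate the elements of $G_q$.

**Theorem 3** *For a regular language, conditions* (ii) *and* (iii) *of Theorem 1 are equivalent.*

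**Proof:** Assume (ii) and take the automaton of Lemma 8. For each state $q$, the words leading to $q$ form a Hopfield language. Let $w$ lead to $q$ with register value $g$, and let $\chi$ be a character of $G_q$. Then
$$\chi(g)\equiv\sum_{w=uav}\chi(h_v(\gamma))\pmod p,$$
where $\gamma$ is the increment used on the letter $a$, and $h_v$ is the composition of the homomorphisms used along $v$.

Fix an edge $q_1\to q_2$ with letter $a$ and increment $\gamma$, and a value $c\in\mathbb Z_p$. Let $L_1$ consist of the words leading to $q_1$. Let $L_2$ consist of the words $v$ leading from $q_2$ to $q$ with $\chi(h_v(\gamma))=c$. Both languages are regular. Both satisfy the Hopfield condition, because going round an idle cycle changes neither the state nor $h_v$. The corresponding numbers of factorizations modulo $p$, over all edges and all $c$, determine $\chi(g)$. This proves (iii).

Conversely, the modular Hopfield condition is preserved by Boolean operations, by intersecting subgroups, and Hopfield languages satisfy it. Consider a counting language with modulus $q$. Choose $p_0$ so that $x^{p_0}$ and $x^{p_0+1}$ are syntactically equivalent for both $L_1$ and $L_2$, for all $x\in\Sigma^2$.

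In a frame with all $m_i\ge2p_0$, insert one more copy of $x_i$ after the first $p_0$ copies. This does not change which old positions are counted, and whether the two new positions are counted does not depend on $m$. The count is therefore an affine function of $m$ with integer coefficients. The kernel of its linear part modulo $q$ has index at most $q$. □

## 6 The Modular Hopfield Condition Is Sufficient

We now realize a counting automaton by a symmetric network. Binary neurons simulate the control, and the register is kept in the exponents of analog values.

The network is built in layers. Each layer has symmetric internal weights and reads the input and earlier layers. In a *binary* layer, a neuron is meant to have state 1 if its excitation is positive and 0 otherwise. All these excitations will have absolute value at least $1/4$.

Making the connections between layers symmetric creates feedback. As in [7, 11], we proceed from the last layer to the first, multiplying the internal and incoming weights and the biases of each binary layer by a large constant. Such a layer then behaves as intended under $\sigma$, whatever the later layers do. Feedback into the analog layer will be checked separately.

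**Lemma 9** *Let a control have no idle cycle longer than two. There are two binary layers, the second having a neuron $c_q$ for each state $q$, such that at every time $t$ exactly the neuron of the current state $q_t$ is active in the second layer.*

**Proof:** The first layer has a neuron $l_a$ for each letter, which is active when $a$ is the last letter read. Initially the neuron of the dummy letter and $c_{q_0}$ are active.

Let $\omega(q)$ be one plus the number of idle edges that can be followed from $q$ before the path ends or first reaches an idle cycle. For each edge $q\to q'$, join $c_q$ and $c_{q'}$ with weight $\omega(q')$. This is consistent, since two opposite edges form an idle cycle, on which $\omega=1$. Give $c_{q'}$ the bias $\frac12-\omega(q')$. If $q'$ records the letters $(a,b)$, add $Z(l_a-1)$ to its excitation, and subtract another $Z$ unless the current input letter is $b$. For large $Z$, either mismatch keeps the neuron passive.

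Suppose that $c_q$ is active, $q$ records $(a,b)$, and the next letter is $a'$. Only neighbors of $q$ recording $(b,a')$ can become active. The correct successor has excitation $\frac12$. Any other such neighbor $q''$ is a predecessor of $q$. Then $a'=a$, and the edge $q''\to q$ is idle. If $q''$ lay on an idle cycle, it would be the correct successor. Therefore $\omega(q'')=\omega(q)+1$, and its excitation is $-\frac12$. □

**Theorem 4** *For a regular language, condition* (ii) *of Theorem 1 implies* (iv).

**Proof:** Take a counting automaton modulo $p$ for the language, and a multiple $P\ge p/\varepsilon$ of $p$. For every state $q$, add new states and edges $q\to q^1\to q^2\to q^2$, all labeled $\#$. They carry the group $G_q$, identity homomorphisms and zero increments. We call the states $q^2$ *final*. The first two layers simulate this control by Lemma 9.

*Registers.* The third layer has an analog neuron $r_{q,\chi}$ for every state $q$ and every character $\chi$ of $G_q$. If $q$ lies on an idle cycle whose edge leaving $q$ has increment $\gamma$, put $\kappa_{q,\chi}=2^{-\chi(\gamma)}$. Otherwise put $\kappa_{q,\chi}=1$.

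For every edge $q\to q'$ with data $(h,\gamma)$, other than a final loop, and every character $\chi$ of $G_{q'}$, join $r_{q,\chi\circ h}$ and $r_{q',\chi}$ with weight
$$4^{-\chi(\gamma)}\,\frac{\kappa_{q',\chi}}{\kappa_{q,\chi\circ h}}.$$
Two opposite edges have identity homomorphisms. If their increments are $\gamma$ and $\gamma'$, both prescribe the weight $2^{-\chi(\gamma)-\chi(\gamma')}$. So the weights are well defined and symmetric. The registers of final states get a self-loop of weight $4^P$, and the single register of $q_0$ gets the bias $4^{-p}$.

We also add $Z'(c_q-1)$ to the excitation of $r_{q,\chi}$. The constant $Z'$ is chosen after the later layers have been scaled, and so large that $c_q=0$ forces the next value of $r_{q,\chi}$ to be zero. This layer and all later ones start at zero.

Only the registers of final states will be connected to later layers. Until the first use of a final loop, induction on $t$ gives the following. At time $t+1$, only the registers of $q_t$ are nonzero, and
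$$r_{q_t,\chi}=\kappa_{q_t,\chi}\,4^{-e},\qquad e\equiv\chi(g_t)\pmod p,\qquad p\le e\le p(|w|+1),$$
where $g_t$ is the register value of the automaton. Indeed, for $t\ge1$ the neuron $r_{q_t,\chi}$ has exactly one nonzero neighbor in its layer, namely $r_{q_{t-1},\chi\circ h}$, and $\chi(g_t)\equiv(\chi\circ h)(g_{t-1})+\chi(\gamma)$.

*Decoding.* To each register $r$ of a final state we attach binary detectors $z_j$, $0\le j\le P$, with excitations $4^jr-\frac12$. As long as they are passive, they send no feedback. Once the final state has been entered, $r$ is therefore multiplied by $4^P$ at every step, until
$$r=4^{-j},\qquad 1\le j\le P,\qquad j\equiv e\pmod p.$$
From the next step on, $r=1$, because the feedback from the detectors is nonnegative. In particular, $r$ is always zero or a power of $1/4$, so the detectors have the required margin.

The next layer contains binary latches $y_j$, $1\le j\le P$, with excitations $z_j-z_{j-1}+y_j-\frac12$. The latch $y_j$ becomes active, and stays active, exactly when $r$ has taken the value $4^{-j}$. So, for each character $\chi$ of the final group, exactly one latch fires, and its index is congruent to $\chi(g)$ modulo $p$.

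For each final state and each element $g$ of its group, one binary neuron adds up, over all $\chi$, the latches with $j\equiv\chi(g)$. It fires when the sum reaches the number of characters. Since characters separate elements, only the neuron of the actual final state and register value ever fires. Two output neurons take the disjunctions over the accepting and the rejecting elements, and they define $Acc$ and $Rej$.

All parameters are rational, and the delay is at most $p|w|/P+O(1)$. □

## 7 Time Delay

The construction above waits for a time proportional to the input length. We show that this cannot be avoided.

**Theorem 5** *If an analog Hopfield neuromaton $N$ accepts the words $w\in L(N)$ with delay $o(|w|)$, then $L(N)$ satisfies the Hopfield condition. Every Hopfield language is accepted by an analog Hopfield neuromaton that always halts with delay zero.*

**Proof:** Take a frame with one block, and apply Lemma 4 with $x=\#\#$ to the state after $w(m)$. There are types $\pi_t$ and a constant $C$ such that, for large $m$, the state $t$ steps after the input has type $\pi_t$ for all $t\le2\lfloor m/C\rfloor$.

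Suppose that infinitely many words $w(m)$ are accepted. For large $m$ their delays fall in this range. So the sequence $(\pi_t)$ has a first halting type, and that type is accepting. It follows that $w(m)$ is accepted for all large $m$.

For the second claim, let the minimal automaton of a Hopfield language record the last two letters. Its idle cycles have length at most two, because $\eta(x)^{p+1}=\eta(x)^p$. Apply Lemma 9, and compare the sum of $c_q$ over the accepting states with $\frac12$. □

Every regular language therefore falls into exactly one of three classes. A Hopfield language needs no delay. Any other language satisfying the modular Hopfield condition admits the delay $\varepsilon|w|+O(1)$ for every $\varepsilon>0$, but no sublinear delay. The remaining languages are not accepted at all.

## 8 Decidability and Closure Properties

We reduce the modular Hopfield condition to finitely many identities in the syntactic monoid. The *value set* of a frame is $\{\eta(w(m))\mid m_1,\ldots,m_k\ge p\}$. Under multiplication of subsets, the value sets form a finite monoid $\mathcal P$. It is generated by the sets $\{\eta(a)\}$, $a\in\Sigma$, and $X_x=\{\eta(x)^j\mid j\ge p\}$, $x\in\Sigma^2$.

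**Theorem 6** *A regular language satisfies the modular Hopfield condition iff, for every $x\in\Sigma^2$, every $E\in X_x\mathcal P$ with $E^2=E$, and all $\alpha,\beta,\gamma\in E$,*
$$\alpha\,\eta(x)\,\beta\gamma=\alpha\beta\,\eta(x)\,\gamma.\tag{4}$$
*Hence it is decidable whether the language of a given finite automaton is accepted by an analog Hopfield neuromaton.*

**Proof:** Assume the condition. The set $E$ is the value set of a frame beginning with the block $x$. Concatenate many copies of this frame. Tables have bounded size, so for some $2\le i<j$ the unit vectors of the first blocks of copies $i$ and $j$ have the same image in the table.

Cut the frame before these two copies. Each of the three parts has value set $E$, and their values $\alpha,\beta,\gamma$ can be chosen independently. Raising one or the other of the two exponents by 1 gives the two sides of (4).

Conversely, assume (4). By Ramsey's theorem, choose $R$ so that every coloring of the pairs of an $R$-element set with $|\mathcal P|$ colors has a monochromatic set of four elements. Take any $R$ blocks of a frame that repeat the same word $x$. Color a pair $i<j$ by the value set of the part that starts with block $i$ and ends just before block $j$.

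A monochromatic quadruple has an idempotent color $E\in X_x\mathcal P$. By (4), the unit vectors of its two middle blocks have the same image in the table. Thus the unit vectors of any frame have fewer than $R|\Sigma|^2$ distinct images, and the group of the table has order at most $p^{R|\Sigma|^2}$. □

**Corollary 1** *A language whose syntactic monoid is a finite group is accepted by an analog Hopfield neuromaton iff the words of even length commute in this group. In particular, for odd $q\ge3$, the binary numerals divisible by $q$ (with leading zeros allowed) form such a language iff $q=3$.*

**Proof:** The images of the words of even length form a subgroup $M_2$, and every value set lies in one of its cosets. An idempotent value set is a subgroup, and hence lies in $M_2$. So (4) holds if $M_2$ is abelian.

Conversely, the product of all sets $X_y$, starting with $X_x$, contains the identity and the generators of $M_2$. Some power of it equals $M_2$. By (4), $\eta(x)$ is then central in $M_2$.

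The minimal automaton for divisibility by an odd $q$ has the transitions $r\mapsto2r+a$ on $\mathbb Z_q$, which are permutations. Two-letter words act by $r\mapsto4r+c$, $0\le c\le3$. These maps commute iff $3\equiv0\pmod q$. □

Hopfield languages are closed under concatenation [11]. This property is lost in the analog case.

**Theorem 7** *The class of regular languages accepted by analog Hopfield neuromata is closed under union, intersection, complement and reversal. Over $\{0,1\}$ it is closed neither under concatenation nor under iteration.*

**Proof:** The modular Hopfield condition is preserved by Boolean operations and by reversal. The languages $000+1$, $\Sigma^\star1$ and $1\Sigma^\star$ are Hopfield languages, and $(000)^\star$ satisfies the condition with $\Delta=3$.

Consider the frame $1(00)^{m_1}1\cdots1(00)^{m_k}1$ with positive exponents. Its word belongs to $(000+1)^\star$ iff every $m_i$ is divisible by 3. It belongs to $\Sigma^\star1(000)^\star1\Sigma^\star$ iff some $m_i$ is divisible by 3. In both cases the period group has index $3^k$, so neither language satisfies the condition. □

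## 9 Conclusions

We have determined which regular languages a finite symmetric network of saturated-linear neurons accepts in fully parallel mode. Compared with binary Hopfield neuromata, analog states add exactly one level of modular counting, at the price of a linear delay. Real weights and further time add no more regular languages. Symmetry thus turns a model that accepts every language into one that cannot simulate the five-state automaton for divisibility by 5.

The characterization concerns regular languages only, and we have not described the nonregular ones. Our proof also does not cover unbounded or smooth activations. Finally, since an external clock restores Turing universality [10], it is natural to ask how many clock pulses, as a function of the input length, a language such as $(000+1)^\star$ requires.
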